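# A Short Proof of the Error Bound for Inversion Unbiasing in Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirn and Little estimate the power spectrum of a signal from randomly translated, randomly dilated, noisy copies, and bound the mean squared error of their estimator. We give a short proof of this bound. At each frequency the estimator is a weighted average of values of the empirical power spectrum and its derivative, so one scalar bias–variance computation suffices. The proof also gives more. The decay hypotheses are unnecessary, and the bound no longer diverges as the smoothing width tends to zero. With no smoothing, the estimator is exactly unbiased and its mean squared error is $O(1/M)$ for $M$ samples.

## I. Introduction

Multi-reference alignment (MRA) asks for a signal to be reconstructed from noisy copies whose positions are unknown. When the noise is weak, the copies can be aligned by synchronization [1]. When it is strong, one instead averages translation invariant features [2], such as the power spectrum

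$$Pf=|\widehat f|^2,\qquad \widehat f(\omega)=\int f(x)e^{-ix\omega}\,dx .$$

This article concerns the following model from [3], in which the scale of each copy is also unknown.

**Model 1 (Noisy dilation MRA).** Let $f\in\mathbf L^2(\mathbb R)$ be real with compact support. The data are independent, identically distributed observations

$$y_j=f_j+\varepsilon_j,\qquad f_j(x)=f\Big(\frac{x-t_j}{1-\tau_j}\Big),\qquad 1\le j\le M,$$

where:

1. each $f_j$ is supported in $J=[-\frac12,\frac12]$;
2. $t_j$ is a random shift, and $\tau_j$ is uniform with mean $0$ and variance $\eta^2\in(0,\frac1{12}]$;
3. $\varepsilon_j=\sigma\,dB_j$ is white noise on $J$, with $B_j$ a standard Brownian motion independent of $(t_j,\tau_j)$.

Dilations bias the average of the spectra $Py_j$. Hirn and Little first reduced this bias using wavelet invariants [4], and then removed it by a procedure called *inversion unbiasing* [3]. Their estimator $\widetilde{Pf}$, recalled in (6) below, uses a Gaussian filter of width $L$. Their main result [3, Theorem 2] assumes that $Pf\in\mathbf C^3(\mathbb R)$ and that $\omega^k\max_{\xi\in[\omega/2,2\omega]}|(Pf)^{(k)}(\xi)|$ is square integrable for $k=2,3$. It states that on a bounded interval $\Omega$,

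$$\mathbb E\,\|Pf-\widetilde{Pf}\|_{\mathbf L^2(\Omega)}^2\lesssim C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4+\frac{\sigma^2\vee\sigma^4}{L^2M}\Big).\tag{1}$$

Here $L$ is understood to be bounded. The supporting lemmas in [3] require small $L$, and the Appendix shows that some such restriction is necessary.

The proof in [3] works with $\mathbf L^2$ norms in frequency. It first establishes a theorem for noiseless data, using Taylor expansions with maximal function remainders. It then treats four further error terms, two of them with Fourier-analytic smoothing lemmas that rest on integrals evaluated by computer algebra. The later extension to the bispectrum [5] follows the same plan.

We instead fix one frequency and integrate over $\Omega$ only at the end. Inversion and smoothing together form an average of total mass at most one, so moment bounds for a single observation pass directly to the estimator. This removes the noiseless theorem, the maximal functions and both smoothing lemmas. We also use the fact that noise confined to $J$ has a smooth Fourier transform, which removes the factor $L^{-2}$ from (1).

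Several ingredients come from earlier work. The estimator, the inversion identity, and the cancellation between $C_1$ and the geometric series in Section II are from [3]. A similar telescoping inversion for uniform multiplicative noise appears in density estimation [6]. The pointwise bound on the undifferentiated noise terms is essentially [4, Proposition 3.1]. Unsmoothed empirical second moments are differentiated in [7], for a model with regular noise and no dilations. The pointwise bias–variance argument is the standard one for kernel estimators [8, Section 1.2]. No result of these works is assumed below.

Section II rederives the inversion identity, Section III proves the error bound, and Section IV concludes.

### A. Notation

We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$, and $z^*$ for the conjugate of $z$. For a random variable $X$, let $[X]_p=(\mathbb E|X|^p)^{1/p}$. Put $a=\sqrt3\,\eta\le\frac12$, so that $s_j=1-\tau_j$ is uniform on $[1-a,1+a]$. As in [3], set

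$$C_0=\frac{1-a}{1+a},\qquad C_1=2a,\qquad C_2=\frac1{1+a},\qquad (L_Ch)(\omega)=C^3h(C\omega).$$

Let $g=Pf$ and $G_s(\omega)=s^2g(s\omega)$. Then $Pf_j=G_{s_j}$, and we define $g_\eta=\mathbb E\,G_{s_1}$.

Finally, let $A=\|f\|_1$. The support of $f$ has diameter at most $1$, since $s_1\ge1$ with positive probability. Differentiating $g(\omega)=\iint f(x)f(x')e^{-i\omega(x-x')}\,dx\,dx'$ therefore gives $|g^{(m)}|\le A^2$ for all $m$. Since $G_s^{(m)}(\xi)=s^{m+2}g^{(m)}(s\xi)$, for $0\le m\le3$ and $\frac12\le s\le\frac32$ we have

$$|G_s^{(m)}(\xi)|\lesssim A^2,\qquad |\partial_sG_s^{(m)}(\xi)|\lesssim A^2(1+|\xi|).\tag{2}$$

## II. Infinite Sample Estimate

Let $(Dh)(\omega)=3h(\omega)+\omega h'(\omega)$. The unbiasing operator of [3] is

$$U=(I-L_{C_0})^{-1}C_1L_{C_2}D,$$

where the inverse is the series $\sum_{k\ge0}L_{C_0}^k$. Put $c_k=C_0^kC_2\in(0,1)$ and $w_k=C_1c_k^3$. Since $L_bL_c=L_{bc}$,

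$$(Uh)(\omega)=\sum_{k\ge0}w_k\big(3h(c_k\omega)+c_k\omega\,h'(c_k\omega)\big).\tag{3}$$

The weights are positive and satisfy

$$\sum_{k\ge0}w_k\le\sum_{k\ge0}C_1c_k=\frac{C_1C_2}{1-C_0}=1.\tag{4}$$

In particular, (3) converges locally uniformly for every $h\in\mathbf C^1(\mathbb R)$.

**Proposition 1** (cf. [3, Proposition 1]). *Under Model 1, $Ug_\eta=g$.*

*Proof.* We have

$$(DG_s)(\omega)=3s^2g(s\omega)+s^3\omega g'(s\omega)=\partial_s(L_sg)(\omega).$$

Integrating over $s\in[1-a,1+a]$, an interval of length $C_1$, gives $C_1Dg_\eta=L_{1+a}g-L_{1-a}g$. Since $(1+a)c_k=C_0^k$ and $(1-a)c_k=C_0^{k+1}$,

$$Ug_\eta=\sum_{k\ge0}L_{c_k}(C_1Dg_\eta)=\sum_{k\ge0}\big(L_{C_0^k}\,g-L_{C_0^{k+1}}\,g\big).$$

The sum telescopes to $g$, because $|L_{C_0^k}\,g|\le C_0^{3k}A^2\to0$. ∎

## III. Finite Sample Estimates

Let $\phi_L$ be the centered Gaussian density of variance $L^2$, and write $U_Lh=U(h*\phi_L)$. We allow $L=0$, with $h*\phi_0=h$. If $h\in\mathbf C^1(\mathbb R)$ and $h,h'$ grow at most polynomially, then (3) gives

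$$(U_Lh)(\omega)=\sum_{k\ge0}w_k\int\big(3h(c_k\omega+Lz)+c_k\omega\,h'(c_k\omega+Lz)\big)\,\phi_1(z)\,dz.\tag{5}$$

The estimator of [3] is

$$\widetilde{Pf}=U_L\Big(\frac1M\sum_{j=1}^MPy_j-\sigma^2\Big).\tag{6}$$

### A. Results for One Observation

The first lemma carries pointwise moment bounds through $U_L$. The second supplies those bounds.

**Lemma 1.** *Let $h$ be a random $\mathbf C^1$ function such that $h$ and $h'$ almost surely grow at most polynomially. Let $\alpha,\beta\ge0$, and suppose that $[h^{(m)}(\xi)]_2\le\alpha+\beta|\xi|$ for $m=0,1$ and all $\xi$. Then*

$$[(U_Lh)(\omega)]_2\le(3+|\omega|)(\alpha+\beta|\omega|+\beta L).$$

*Proof.* Apply Minkowski's inequality to (5), and use $c_k\le1$, (4), and $\int|z|\phi_1(z)\,dz\le1$. ∎

**Lemma 2.** *Assume Model 1 and let $W_j=Py_j-\sigma^2-g$. Almost surely $W_j$ is smooth, and $W_j,W_j'$ grow at most polynomially. For $m=0,1$ and all $\xi$,*

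$$\mathbb E\,W_j^{(m)}(\xi)=(g_\eta-g)^{(m)}(\xi),\qquad [W_j^{(m)}(\xi)]_2\lesssim A^2\eta(1+|\xi|)+A\sigma+\sigma^2 .$$

*Proof.* Take $B_j(-\frac12)=0$. For smooth $\psi$, the Wiener integral is given path by path as $\int_J\psi\,dB_j=\psi(\frac12)B_j(\frac12)-\int_J\psi'B_j\,dx$. We may therefore differentiate $\widehat\varepsilon_j$ under the integral sign, obtaining

$$\widehat\varepsilon_j^{\,(m)}(\xi)=\sigma\int_J(-ix)^me^{-ix\xi}\,dB_j(x),$$

and each derivative is $O(1+|\xi|)$ on every path. The regularity claims now follow from the expansion

$$W_j=(G_{s_j}-G_1)+2\,\mathrm{Re}\big(\widehat f_j^{\,*}\,\widehat\varepsilon_j\big)+\big(|\widehat\varepsilon_j|^2-\sigma^2\big).$$

The real and imaginary parts of $\widehat\varepsilon_j^{\,(m)}(\xi)$ are centered Gaussians of variance at most $\sigma^2$, so $[\widehat\varepsilon_j^{\,(m)}(\xi)]_4\lesssim\sigma$. Also $|\widehat f_j^{\,(m)}|\le\|f_j\|_1\le\frac32A$, since $f_j$ is supported in $J$. Consider the $m$-th derivative of each term of $W_j$, for $m=0,1$.

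- The first has mean $(g_\eta-g)^{(m)}(\xi)$. By (2) and the mean value theorem, its modulus is $\lesssim A^2(1+|\xi|)|\tau_j|$, and $[\tau_j]_2=\eta$.
- The second has mean zero by independence. By the product rule, its $[\,\cdot\,]_2$ norm is $\lesssim A\sigma$.
- The third has mean zero, because $\mathbb E|\widehat\varepsilon_j|^2=\sigma^2$ and $\mathbb E\,\widehat\varepsilon_j^{\,*}\widehat\varepsilon_j^{\,\prime}=-i\sigma^2\int_Jx\,dx=0$. By the product rule and $[XY]_2\le[X]_4[Y]_4$, its $[\,\cdot\,]_2$ norm is $\lesssim\sigma^2$.

Adding the three contributions proves the lemma. ∎

### B. Results for Noisy Dilation MRA

**Theorem 1.** *Assume Model 1 and define $\widetilde{Pf}$ by (6). For every $L\ge0$ and $\omega\in\mathbb R$,*

$$\mathbb E\,|Pf(\omega)-\widetilde{Pf}(\omega)|^2\lesssim(1+A)^4(1+|\omega|)^4\Big(\frac{\eta^2}{M}+L^4+\frac{\sigma^2\vee\sigma^4}{M}\Big).\tag{7}$$

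*Hence for every bounded interval $\Omega$, with $C_{f,\Omega}=(1+\|f\|_1)^4\int_\Omega(1+|\omega|)^4\,d\omega$,*

$$\mathbb E\,\|Pf-\widetilde{Pf}\|^2_{\mathbf L^2(\Omega)}\lesssim C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4+\frac{\sigma^2\vee\sigma^4}{M}\Big).\tag{8}$$

*In particular, (1) holds for $0<L\le1$.*

*Proof.* Fix $\omega$. By linearity,

$$\widetilde{Pf}(\omega)=(U_Lg)(\omega)+\frac1M\sum_{j=1}^M(U_LW_j)(\omega).$$

*Variance.* The first term is deterministic, and the summands are independent and identically distributed. Lemmas 1 and 2 give

$$\mathrm{Var}\,\widetilde{Pf}(\omega)\le\frac{[(U_LW_1)(\omega)]_2^2}{M}\lesssim\frac{(3+|\omega|)^2}{M}\Big(A^4\eta^2(1+|\omega|+L)^2+A^2\sigma^2+\sigma^4\Big).\tag{9}$$

*Bias.* The moment bound in Lemma 2 lets us take expectations inside (5), so $\mathbb E\,\widetilde{Pf}=U_Lg_\eta$. By Proposition 1 the bias equals $Ur$, where $r=g_\eta*\phi_L-g_\eta$. Since $\phi_1$ has mean $0$, for $m=0,1$ we have

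$$r^{(m)}(\xi)=\int\Big(g_\eta^{(m)}(\xi+Lz)-g_\eta^{(m)}(\xi)-Lz\,g_\eta^{(m+1)}(\xi)\Big)\phi_1(z)\,dz .$$

Taylor's theorem and (2) give $|r^{(m)}|\le\frac12L^2\|g_\eta^{(m+2)}\|_\infty\lesssim A^2L^2$. Then by (3) and (4),

$$|\mathbb E\,\widetilde{Pf}(\omega)-Pf(\omega)|\lesssim(3+|\omega|)A^2L^2 .\tag{10}$$

Add (9) to the square of (10). Since $L^2\le1+L^4$ and $\eta^2/M\le1$, we have $\eta^2L^2/M\le\eta^2/M+L^4$, and (7) follows. Integrating over $\Omega$ gives (8). Finally, $1\le L^{-2}$ when $0<L\le1$, which gives (1). ∎

The bound (8) is increasing in $L$, so there are no competing terms to balance. From (10) and (8) we obtain the following.

**Corollary 1.** *Assume Model 1. If $L=0$, then $\mathbb E\,\widetilde{Pf}=Pf$ for every $M$. If $\sigma\ge1$ and $0\le L\le(\sigma^4/M)^{1/4}$, then*

$$\mathbb E\,\|Pf-\widetilde{Pf}\|^2_{\mathbf L^2(\Omega)}\lesssim C_{f,\Omega}\,\frac{\eta^2+\sigma^4}{M}.$$

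For comparison, optimizing (1) over $L$ gives the noise term $(\sigma^4/M)^{2/3}$ of [3, Corollary 1].

**Remark 1.** The cutoff $L\le1$ in Theorem 1 is only a normalization. On any range $0<L\le L_0$, (8) implies (1) with the constant multiplied by $1\vee L_0^2$. If $M\ge\sigma^2\vee\sigma^4$, then (8) implies (1) for all $L>0$, since for $L\ge1$ its last term is at most $L^4$.

**Remark 2.** The factor $L^{-2}$ arises in [3] because the noise is treated as nonsmooth and the derivative is placed on $\phi_L$. The decay hypotheses serve there to bound the dilation error over all of $\mathbb R$. A statement on a bounded interval does not need this, and in (8) the constants of all three terms depend on $\Omega$.

## IV. Conclusion

The error bound for inversion unbiasing follows from a telescoping sum, the weight bound (4), and moment estimates for one observation at one frequency. Compact support provides all the regularity required, for both the signal and the noise. These results concern the continuum model. They do not address whether smoothing helps once derivatives and dilations are discretized.

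## Appendix: Large Filter Widths

We show that (1) cannot hold uniformly over all $L$, $\sigma$ and $M$. This fact is not used above.

Fix $\eta$, and take $f=0$ and $M=1$. Let $W$ denote $W_1$ at $\sigma=1$, so that $\widetilde{Pf}=\sigma^2U_LW$ for general $\sigma$. If (1) held without restriction, dividing by $\sigma^4$ and letting $\sigma\to\infty$ would give $\mathbb E\|U_LW\|^2_{\mathbf L^2(\Omega)}=O(L^{-2})$.

The Gaussian fourth moment formula gives

$$\mathbb E\,W(\xi)W(\zeta)=\sum_\pm\Big|\int_Je^{-i(\xi\pm\zeta)x}\,dx\Big|^2=2\int_{-1}^1(1-|u|)\cos(\xi u)\cos(\zeta u)\,du .$$

Let $\kappa=U\cos$, a continuous function with $\kappa(0)=3\sum_kw_k>0$. The operator $U_L$ maps $\cos(u\,\cdot)$ to $e^{-L^2u^2/2}\kappa(u\,\cdot)$. Apply it in both variables, placing the derivatives on $\phi_L$ so that Fubini's theorem applies. This gives

$$\mathbb E\,|(U_LW)(\omega)|^2=2\int_{-1}^1(1-|u|)\,e^{-L^2u^2}\kappa(u\omega)^2\,du\sim\frac{2\sqrt\pi\,\kappa(0)^2}{L}$$

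as $L\to\infty$, uniformly for $\omega\in\Omega$. This contradicts the $O(L^{-2})$ bound.
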